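# Output Feedback Control of Multi-lane Traffic Congestion with One Speed Limit and One Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a congested freeway segment with any number of lanes but only one control input and one measurement. Each lane follows the Aw-Rascle-Zhang (ARZ) model, and adjacent lanes exchange vehicles at constant rates. A variable speed limit (VSL) acts at the outlet of one arbitrary lane, the other lanes keep their steady outlet speeds, and the outlet density of one arbitrary lane is measured. We consider uniform congested steady states with distinct characteristic speeds. The linearized system is shown to be finite-time stabilizable by output feedback if and only if it has no uncontrollable or unobservable eigenvalue. We then prove that this condition holds for all parameters outside a proper analytic subset and, for each of these, all segment lengths outside a countable set. The proof combines the Galois group of the dispersion relation with the Ax-Schanuel theorem. For these parameters and lengths, the same controller makes small compatible $C^1$ perturbations of the nonlinear model decay doubly exponentially. Moreover, the infimal time for steering smooth states of the linearized model to rest in open loop is the sum of the transit times of all waves. The settling time of the feedback itself is finite but not explicit.

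## 1. Introduction

Stop-and-go waves in dense traffic are commonly described by the ARZ model [1,2], a hyperbolic system of two partial differential equations (PDEs). In congestion, one of its waves moves with the vehicles and the other moves against them. One boundary input suffices to remove both from a linearized single-lane road [3].

A freeway with $N$ lanes carries $2N$ waves, coupled through lane changing [4,5]. Yu and Krstic [6] brought the linearized two-lane model to rest in finite time, with a VSL and a density detector on each lane. Their design rests on backstepping for heterodirectional systems [7,8], where every wave entering at the controlled boundary has its own actuator. The theory of minimal control times surveyed by Hu and Olive [9] has the same requirement, and that survey lists systems with fewer controls among its open problems.

In [6], lane changing is a coupling that the controller has to overcome. We ask whether it can instead carry the action of one VSL, and the information from one detector, across the whole road. There are two obstacles. Lane changing is a lower-order effect, so its strength relative to transport vanishes at high frequency. In addition, each of infinitely many eigenvalues must be both controllable and observable, and these eigenvalues have no closed form.

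The closest results are due to Braun, Auriol and Brivadis [10,11]. They stabilize general underactuated hyperbolic systems by solving a corona problem. Their controllers use state feedback, the convergence is exponential, and a Fattorini-Hautus condition is assumed. We take from them the autoregressive form of the controller and the reduction to a Bézout equation. For delay equations, the passage from spectral controllability to null controllability goes back to work such as [12]. Coupled wave equations with a common speed and one control are treated in [13]. Countable sets of critical lengths are familiar from the Korteweg-de Vries equation [14].

This paper makes four contributions. All concern uniform congested steady states with distinct characteristic speeds.

1. For the linearized model, absence of uncontrollable and unobservable eigenvalues is necessary and sufficient for finite-time output feedback stabilization with one input and one output (Theorem 4). No quantitative or Diophantine condition is needed.
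2. This condition holds for every $N\ge2$ and any choice of the actuated and measured lanes, for generic parameters and all but countably many segment lengths (Theorem 7). This is the main result.
3. Under the same condition, the controller locally stabilizes the nonlinear model in $C^1$ at a doubly exponential rate (Theorem 8).
4. In the setting of Theorem 7, the infimal open-loop control time for smooth states of the linearized model is the sum of all $2N$ transit times (Theorem 10).

Section 2 sets up the model. Section 3 constructs the controller, and Section 4 verifies the spectral condition. Section 5 treats the nonlinear model, and Section 6 the control time.

## 2. Problem Statement

### 2.1 Multi-lane traffic ARZ model

Number the lanes $i=1,\dots,N$, with $N\ge2$, and write $j\sim i$ when $|i-j|=1$. On $0\le x\le L$, the densities and velocities satisfy

$$\partial_t\rho_i+\partial_x(\rho_iv_i)=\sum_{j\sim i}(\kappa_{ji}\rho_j-\kappa_{ij}\rho_i),\tag{1}$$

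$$\partial_tv_i+\big(v_i-\gamma p(\rho_i)\big)\partial_xv_i=\sum_{j\sim i}\kappa_{ji}\frac{\rho_j}{\rho_i}(v_j-v_i)+\beta_i\big(v_m-p(\rho_i)-v_i\big).\tag{2}$$

The pressure is $p(\rho)=v_m(\rho/\rho_m)^\gamma$, with $v_m,\rho_m,\gamma>0$ fixed throughout. The constant $\kappa_{ij}>0$ is the rate of changing from lane $i$ to lane $j$, and $1/\beta_i>0$ is the relaxation time. For $N=2$, the rates are the constants $1/T_i$ of [6], and (1)-(2) has the density-velocity linearization studied there.

### 2.2 Lane-specific steady states

At a uniform steady state $(\rho_i^\star,v_i^\star)$, equation (1) forces the exchange across each lane marking to balance:

$$\kappa_{i,i+1}\rho_i^\star=\kappa_{i+1,i}\rho_{i+1}^\star=:\phi_i .$$

With $p_i^\star=p(\rho_i^\star)$, the velocities solve the strictly diagonally dominant system

$$\sum_{j\sim i}\kappa_{ij}(v_j^\star-v_i^\star)+\beta_i(v_m-p_i^\star-v_i^\star)=0 .$$

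The model and its steady state are therefore real analytic functions of

$$\vartheta=(\rho^\star,\beta,\phi)\in(0,\infty)^{3N-1}.$$

Put $\epsilon_i=v_i^\star$ and $\mu_i=\gamma p_i^\star-v_i^\star$. We call $\vartheta$ *admissible* if all $\epsilon_i,\mu_i$ are positive, which is the congested regime, and the speeds

$$(c_1,\dots,c_{2N})=(\epsilon_1,\dots,\epsilon_N,-\mu_1,\dots,-\mu_N)$$

are distinct. Admissibility is assumed from now on. The total transit time is

$$T_*=\sum_{i=1}^N\Big(\frac L{\epsilon_i}+\frac L{\mu_i}\Big).$$

### 2.3 Linearized model with one VSL and one detector

Fix nonzero $b,h\in\mathbb R^N$. The boundary conditions and the output are

$$\rho_i(0,t)v_i(0,t)=\rho_i^\star v_i^\star,\qquad v_i(L,t)=v_i^\star+b_iU(t),\tag{3}$$

$$Y(t)=\sum_i h_i\Big(\gamma p_i^\star\,\frac{\rho_i(L,t)-\rho_i^\star}{\rho_i^\star}+b_iU(t)\Big).\tag{4}$$

Both $U$ and $Y$ are scalar. If $b$ and $h$ are coordinate vectors, one lane is actuated and the density of one lane is measured. Other choices describe, for instance, a speed offset common to all lanes or a measurement of total density.

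We seek a control law with finite memory,

$$U(t)=-\int_0^{T_c}\big[f(\theta)U(t-\theta)+g(\theta)Y(t-\theta)\big]\,d\theta .\tag{5}$$

Let $r_i=(\rho_i-\rho_i^\star)/\rho_i^\star$, $\tilde v_i=v_i-v_i^\star$ and $\tilde w_i=\gamma p_i^\star r_i+\tilde v_i$. Linearization gives

$$\partial_t\tilde w_i+\epsilon_i\partial_x\tilde w_i=\Sigma_i+\gamma p_i^\star\sum_{j\sim i}\kappa_{ij}(r_j-r_i),\qquad \partial_t\tilde v_i-\mu_i\partial_x\tilde v_i=\Sigma_i,$$

$$\Sigma_i=\sum_{j\sim i}\kappa_{ij}\big[\tilde v_j-\tilde v_i+(\epsilon_j-\epsilon_i)(r_j-r_i)\big]-\beta_i\tilde w_i .$$

For $z=(\tilde w,\tilde v)$, this reads

$$\partial_tz+\Lambda\partial_xz=Az,\quad \tilde w(0,t)=K\tilde v(0,t),\quad \tilde v(L,t)=bU(t),\quad Y(t)=h^T\tilde w(L,t),\tag{6}$$

where $\Lambda=\operatorname{diag}(c_j)$, $K=\operatorname{diag}(-\mu_i/\epsilon_i)$ and $A=(a_{jk})$ is constant. For $j\sim i$, the block of $A$ through which $(\tilde w_j,\tilde v_j)$ drives $(\tilde w_i,\tilde v_i)$ is

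$$\frac{\kappa_{ij}}{\gamma p_j^\star}\,C_{ij},\qquad C_{ij}=\begin{pmatrix}\mu_i+\epsilon_j&\mu_j-\mu_i\\ \epsilon_j-\epsilon_i&\mu_j+\epsilon_i\end{pmatrix}.\tag{7}$$

System (6) is well posed for initial states $z_0\in L^2(0,L)$ and inputs in $L^2_{\rm loc}$, and $z(x,\cdot)\in L^2_{\rm loc}$ for every $x$ [9].

## 3. Output Feedback Control Design with One VSL

A hat denotes the Laplace transform in time, $*$ denotes convolution, and $\delta$ is the Dirac mass at zero. Let $\mathcal E$ be the ring of entire functions bounded by $C(1+|s|)^Ce^{T|\operatorname{Re}s|}$ for some $C$ and $T$. By the Paley-Wiener-Schwartz theorem, these are the transforms of distributions supported in $[-T,T]$.

### 3.1 Input-output representation

Set

$$M(s)=\Lambda^{-1}(A-sI),\qquad \begin{pmatrix}W(s)\\V(s)\end{pmatrix}=e^{LM(s)}\begin{pmatrix}K\\I\end{pmatrix}.$$

The Hermitian part of $M(s)$ is $O(1+|\operatorname{Re}s|)$, so $\|e^{xM(s)}\|\le Ce^{C|\operatorname{Re}s|}$ for $0\le x\le L$. Define

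$$\omega(s)=\exp\Big(-L\sum_{j>N}\frac{a_{jj}-s}{c_j}\Big),\qquad \hat d=\omega\det V,\qquad \hat n=\omega\,h^TW\operatorname{adj}(V)\,b .$$

The transfer function of (6) is $h^TWV^{-1}b=\hat n/\hat d$.

We call $s\in\mathbb C$ a *hidden mode* if at least one of the following holds:

$$\zeta^TV(s)=0\ \text{ and }\ \zeta^Tb=0\quad\text{for some }\zeta\ne0,\tag{8}$$

$$V(s)\xi=0\ \text{ and }\ h^TW(s)\xi=0\quad\text{for some }\xi\neq0.\tag{9}$$

These say that $s$ is an uncontrollable or an unobservable eigenvalue, respectively.

Hidden modes are exactly the common zeros of $\hat d$ and $\hat n$. Indeed, if $\operatorname{rank}V\le N-2$, then $\operatorname{adj}V=0$ and (9) holds. If $\operatorname{rank}V=N-1$, then $\operatorname{adj}V$ is a nonzero multiple of $\xi\zeta^T$, where $\xi$ and $\zeta$ span the right and left kernels of $V$.

**Lemma 1.** *There are a finite set $\mathcal T\subset[0,T_*]$ and functions $\Phi_\tau,\Psi_\tau$, holomorphic near zero, such that for large $|s|$*

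$$\hat d(s)=\sum_{\tau\in\mathcal T}\Phi_\tau(1/s)e^{-\tau s},\qquad \hat n(s)=\sum_{\tau\in\mathcal T}\Psi_\tau(1/s)e^{-\tau s}.\tag{10}$$

*Here $\Phi_0(0)=1$, and $\Phi_\tau(0)=0$ for $\tau>0$. Moreover, $d$ and $n$ are real measures supported in $[0,T_*]$, and $d-\delta$ is a function of bounded variation.*

**Proof.** The matrix $M(s)/s$ is holomorphic at infinity, where it has simple eigenvalues. Hence $M=R\operatorname{diag}(\lambda_j)R^{-1}$ with

$$R(s)=I+O(1/s),\qquad \lambda_j(s)=\frac{a_{jj}-s}{c_j}+O(1/s),$$

and both remainders are holomorphic at infinity. Put $P=(0\ \ I)R$ and $Q=R^{-1}\binom KI$. The Cauchy-Binet formula gives

$$\hat d=\omega\sum_{|J|=N}P_JQ_J\exp\Big(L\sum_{j\in J}\lambda_j\Big),\tag{11}$$

where $P_J$ and $Q_J$ are the maximal minors indexed by $J$.

Let $J_0=\{N+1,\dots,2N\}$. The term indexed by $J$ is a function holomorphic at infinity times $e^{-\tau_Js}$, where $\tau_J=\sum_{j\in J\triangle J_0}L/|c_j|$. The term $J_0$ tends to one, and $P_J(\infty)=0$ for $J\neq J_0$. This proves the assertions on $\hat d$. The same calculation applies to $\hat n=\omega\det(V+bh^TW)-\hat d$.

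For large $\operatorname{Re}s$, a convergent series $\sum_{k\ge0}a_ks^{-k}$ is the transform of $a_0\delta$ plus the entire function $\sum_k a_{k+1}t^k/k!$ restricted to $t>0$. This gives the stated regularity. Both $\hat d$ and $\hat n$ are entire and $O(e^{T_*\max(0,-\operatorname{Re}s)})$, which gives the support. ∎

### 3.2 High-frequency estimate

The next lemma removes the first obstacle named in the introduction. The reason behind it is that terms of (10) can balance at high frequency only if the differences of their delays are commensurate.

**Lemma 2.** *If there is no hidden mode, then for some $C>0$*

$$|\hat d(s)|+|\hat n(s)|\ge C^{-1}(1+|s|)^{-C},\qquad s\in\mathbb C .\tag{12}$$

**Proof.** Suppose not. Then there are $s_k$ with $|s_k|\to\infty$ along which $\hat d(s_k)$ and $\hat n(s_k)$ are *negligible*, meaning $O(|s_k|^{-a})$ for every $a$. We pass to subsequences freely.

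*Step 1: change of variables.* Let $-\operatorname{Re}s_k/\log|s_k|\to\alpha\in[-\infty,\infty]$. If $\alpha\le0$, Lemma 1 gives $\hat d(s_k)\to1$. If $\alpha=\infty$, the nonzero term of $\hat d$ with the largest delay dominates, and $\hat d(s_k)\not\to0$. Hence $0<\alpha<\infty$.

Let $\mathcal G$ be the multiplicative group generated by the functions $s$ and $e^{-\tau s}$, $\tau\in\mathcal T$. For a monomial $m=s^{-a}e^{-\tau s}\in\mathcal G$, put $\nu(m)=a-\alpha\tau$. Then

$$|m(s_k)|=|s_k|^{-\nu(m)+o(1)}.$$

An element of $\ker\nu$ is determined by the integer $a$. So $\ker\nu$ is cyclic, with a generator $X=s^{-a_0}e^{-\tau_0s}$. The image of $\nu$ is finitely generated and torsion free. Therefore $\mathcal G=\ker\nu\times\mathcal G'$, with $\nu$ injective on $\mathcal G'$.

Each nonzero term of $\hat d$ in (10) is a monomial times a holomorphic function of $1/s$ that does not vanish at zero. Among these distinct monomials, let $m_0$ have the least value of $\nu$. Take an integer $a$ so large that all $s^{-a}e^{-\tau s}$, $\tau\in\mathcal T$, have positive $\nu$. Splitting every monomial, including $1/s$, along $\ker\nu\times\mathcal G'$, we obtain

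$$\hat d/m_0=\mathcal D(X,\mathbf m),\qquad s^{-a}\hat n=\mathcal N(X,\mathbf m).$$

Here $\mathbf m=(m_1,\dots,m_r)$ consists of elements of $\mathcal G'$ with positive $\nu$. The functions $\mathcal D,\mathcal N$ are holomorphic near $(\mathbb C\setminus\{0\})\times\{0\}$, and $\mathcal D_0=\mathcal D(\cdot,0)$ is a nonzero Laurent polynomial.

We have $\mathcal D_0(X(s_k))=O(|s_k|^{-\eta})$ for some $\eta>0$, while $|X(s_k)|=|s_k|^{o(1)}$. If $X(s_k)$ tended to zero or infinity, one term of $\mathcal D_0$ would dominate and give $|\mathcal D_0(X(s_k))|=|s_k|^{o(1)}$. So we may assume that $X(s_k)$ tends to a nonzero root $X_0$ of $\mathcal D_0$. In particular $\mathcal D_0$ is nonconstant, $\ker\nu$ is nontrivial, and $\tau_0=a_0/\alpha\ne0$.

*Step 2: moving to zeros of $\hat d$.* Locally uniformly in $\sigma$,

$$(\hat d/m_0)(s_k+\sigma)\to\mathcal D_0(X_0e^{-\tau_0\sigma}).$$

The limit has a zero of some finite order $\ell\geq1$ at $\sigma=0$. By Hurwitz's theorem and the minimum principle, on a small disc the left side equals $u_k(\sigma)\prod_{i=1}^\ell(\sigma-\sigma_{k,i})$, with $|u_k|$ bounded below uniformly in $k$. Evaluating at $\sigma=0$ shows that the smallest $\sigma_{k,i}$ is negligible.

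Within unit distance of $s_k$, the derivative of $\hat n$ is polynomially bounded, because it lies in $\mathcal E$ and $\operatorname{Re}s_k=O(\log|s_k|)$. We shift $s_k$ by the smallest $\sigma_{k,i}$, which leaves $\alpha$ and $X_0$ unchanged. Now $\hat d(s_k)=0$, and

$$y_k=\mathcal N(X(s_k),\mathbf m(s_k))$$

is negligible. It is nonzero because there is no hidden mode.

*Step 3: a dichotomy.* If $H$ is holomorphic near $0\in\mathbb C^r$, then $H(\mathbf m(s_k))$ is either zero for all large $k$ or not negligible.

To see this, collect the terms of the Taylor series of $H$ by their value of $\nu$. Only finitely many terms lie below any given level. Terms with equal $\nu$ are multiples of one monomial, since $\nu$ is injective on $\mathcal G'$. If all collected coefficients vanish, absolute convergence gives the first alternative. Otherwise, let $\nu_0$ be the least value with a nonzero coefficient. Taylor's formula of sufficiently high order then gives $|H(\mathbf m(s_k))|=|s_k|^{-\nu_0+o(1)}$.

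*Step 4: elimination of $X$.* Since $\mathcal D_0\not\equiv0$, the Weierstrass division theorem shows that the germs at $(X_0,0)$ modulo $\mathcal D$ form a finite module over the germs in $\mathbf m$. So $\mathcal N$ satisfies a monic equation modulo $\mathcal D$. For large $k$, this gives

$$\sum_{j=0}^{q}H_j(\mathbf m(s_k))\,y_k^{\,j}=0,\qquad H_q=1 .$$

Take the least $j$ for which $H_j(\mathbf m(s_k))$ is not eventually zero, and divide by $y_k^j$. Then $H_j(\mathbf m(s_k))=O(y_k)$ is negligible, contradicting Step 3. ∎

### 3.3 Kernel equation and output feedback controller

**Lemma 3.** *If there is no hidden mode, the kernel equation*

$$(\delta+f)*d+g*n=\delta\tag{13}$$

*has a real solution in which, for some $T_c$, the function $f$ has bounded variation and support in $[0,T_c]$, and $g\in C^2(\mathbb R)$ has support in $[1,T_c]$.*

**Proof.** Hörmander's theorem [15] states that $F_1,F_2\in\mathcal E$ generate the ring $\mathcal E$ if $|F_1|+|F_2|\ge C^{-1}(1+|s|)^{-C}e^{-C|\operatorname{Re}s|}$. By Lemma 2, there are compactly supported distributions with $f_1*d+g_1*n=\delta$. We replace them by their real parts. It remains to make them causal and regular.

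By Lemma 1, $d$ has a Volterra inverse $d^{-1}=\delta+\varrho$, with $\varrho$ supported in $[0,\infty)$ and locally of bounded variation. Put

$$u=\delta+\varrho\,\mathbf 1_{[0,1]},\qquad e=\delta-d*u=d*(\varrho\,\mathbf 1_{(1,\infty)}).$$

The two expressions show that $e$ has bounded variation and support in $[1,1+T_*]$. In particular $\hat e(s)=O(1/|s|)$ on the imaginary axis. For large $k$, both $e^{*k}*f_1$ and $e^{*k}*g_1$ are therefore $C^2$ functions with compact support in $[1,\infty)$. Define

$$g=e^{*k}*g_1,\qquad \delta+f=e^{*k}*f_1+u*\big(\delta+e+\dots+e^{*(k-1)}\big).$$

The left side of (13) equals $e^{*k}+(\delta-e^{*k})=\delta$. ∎

**Theorem 4.** *Consider the linearized model (6), with any admissible $\vartheta$ and any $L>0$.*

*(a) Suppose there is no hidden mode, and take the control law (5) with the kernels of Lemma 3. There is $t_f<\infty$ such that, for every $z_0\in L^2$ and all $L^2$ values of $U$ and $Y$ on $(-T_c,0)$, the closed loop has a unique solution, and $z$ and $U$ vanish for $t\ge t_f$. The solution depends continuously on the data.*

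*(b) If there is a hidden mode, no feedback from $Y$ to $U$, even nonlinear or time-varying, makes the solutions from all initial states vanish for large $t$.*

**Proof.** (a) Extend $U$ and $Y$ by zero to $t<0$. The control law becomes

$$U+f*U+g*Y=\psi,$$

where $\psi\in L^2$ is supported in $[0,T_c]$ and accounts for the initial memory. Let $Y_0$ be the output for $U=0$. Then $Y=Y_0+d^{-1}*n*U$. By (13), the closed loop is equivalent to

$$U=d*(\psi-g*Y_0).\tag{14}$$

This gives existence, uniqueness, continuous dependence and at most exponential growth. For large $\operatorname{Re}s$,

$$\hat z(x,s)=e^{xM}\binom KI\hat v_0(s)+\int_0^xe^{(x-y)M}\Lambda^{-1}z_0(y)\,dy,\tag{15}$$

where $v_0=\tilde v(0,\cdot)$. The outlet condition and the control law form a linear system for $(\hat v_0,\hat U)$. By (13), its determinant is

$$\det\begin{pmatrix}V&-b\\ \hat g\,h^TW&1+\hat f\end{pmatrix}=\frac{(1+\hat f)\hat d+\hat g\hat n}{\omega}=\frac1\omega .$$

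By Cramer's rule and (15), $\hat U$ and $\hat z(x,\cdot)$ are entire and $O(e^{t_f|\operatorname{Re}s|})$. The number $t_f$ depends only on the plant, the kernels and an upper bound for the support of $\psi$. Hence $U$ and $z$ vanish after $t_f$. The argument applies to any $\psi\in L^2$ with compact support in $[0,\infty)$.

(b) If (8) holds, integration by parts shows that

$$\int_0^L(0\ \ \zeta^T)\,e^{(L-x)M(s)}\Lambda^{-1}z(x,t)\,dx$$

equals $e^{st}$ times its initial value, whatever the input. This initial value is nonzero for some real $z_0$.

If (9) holds, then $\operatorname{Re}\big(e^{st}e^{xM(s)}\binom KI\xi\big)$ solves (6) with $U=Y=0$. After multiplying $\xi$ by a suitable scalar, this solution is not eventually zero. Adding it to a closed-loop solution gives another closed-loop solution, and the two cannot both vanish for large $t$. ∎

## 4. Controllability and Observability through Lane Changing

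We now show that hidden modes are exceptional. The eigenvalues $\lambda_j(s)$ of $M(s)$ are the branches of the dispersion relation. We use the following condition, which does not involve $L$, $K$, $b$ or $h$.

**Condition (G).** The Galois group of $\det(\lambda I-M(s))$ over $\mathbb C(s)$ is the full symmetric group on its distinct roots $\lambda_j$.

### 4.1 Exceptional segment lengths

Ax's theorem [16] states the following. If $x_1,\dots,x_k$, with $k\ge1$, are holomorphic on a disc and linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_k,e^{x_1},\dots,e^{x_k})\ge k+1 .$$

The use of Schanuel-type statements to limit common zeros of exponential sums appears in work on Shapiro's conjecture [17].

**Lemma 5.** *Let $M(s)$ be a $q\times q$ polynomial matrix, $q\ge3$, with generically simple eigenvalues, that satisfies (G). Let $\mathcal X,\mathcal Y\subset\mathbb C^q$ be subspaces with $\mathcal X\cap\mathcal Y=\{0\}$ and $\dim\mathcal X+\dim\mathcal Y\le q-1$. Then*

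$$\mathcal Z=\{(s,L)\in\mathbb C^2:\ e^{LM(s)}\mathcal X\cap\mathcal Y\neq\{0\}\}$$

*is closed and discrete.*

**Proof.** Let $B_1,B_2$ be basis matrices of $\mathcal X,\mathcal Y$, with $k$ and $l$ columns. We may assume $k,l\ge1$. The set $\mathcal Z$ is analytic, being defined by the maximal minors of $(e^{LM}B_1\ \ B_2)$. It contains no point with $L=0$.

Suppose $\mathcal Z$ is not discrete. Then it contains a nonconstant holomorphic curve. The variable $s$ is not constant on this curve, since otherwise the identity theorem in $L$ would give a point with $L=0$. So $\mathcal Z$ contains the graph of a nonvanishing holomorphic function $L(s)$ over a disc on which the $\lambda_j$ are distinct and holomorphic.

Let $\mathbb M$ be the field of meromorphic functions on this disc, and let $\mathbb F=\mathbb C(s,\lambda_1,\dots,\lambda_q)\subset\mathbb M$.

*Step 1: two consequences of (G).* Choose Galois conjugate left eigenvectors $\ell_1,\dots,\ell_q$ of $M$, with entries in $\mathbb F$. They form a basis, so some $k$ of the rows $\ell_jB_1$ are independent. The Galois group permutes these rows arbitrarily. Hence *any* $k$ of them are independent.

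Next, suppose $\sum a_j\lambda_j=0$ with constants satisfying $\sum a_j=0$. Applying the transposition $(i\,j)$ and subtracting gives $(a_i-a_j)(\lambda_i-\lambda_j)=0$. So all $a_j$ vanish. Therefore the functions

$$x_j=L(s)(\lambda_j-\lambda_q),\qquad 1\le j\le q-1,$$

are linearly independent over $\mathbb C$.

*Step 2: counting parameters.* The matrix $(e^{LM}B_1\ \ B_2)$ has dependent columns over $\mathbb M$. So there are nonzero $\xi\in\mathbb M^k$ and $\eta\in\mathbb M^l$ with

$$e^{L\lambda_j}\,\ell_jB_1\xi=\ell_jB_2\eta,\qquad j=1,\dots,q.\tag{16}$$

Let $J=\{j:\ell_jB_1\xi=0\}$ and $r=|J|$. By Step 1, $r\le k-1$, and $\xi$ lies in a subspace of dimension $k-r$ that has a basis over $\mathbb F$.

Adjoin to $\mathbb F$ the ratios of the coordinates of $\xi$ in this basis, and the ratios of the coordinates of $\eta$. This extension has transcendence degree at most $(k-r-1)+(l-1)$. By (16), it contains $e^{L(\lambda_i-\lambda_j)}$ for all $i,j\notin J$. Adjoining $r$ more elements yields these exponentials for all $i,j$. Thus

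$$\operatorname{trdeg}_{\mathbb F}\mathbb F(e^{x_1},\dots,e^{x_{q-1}})\le k+l-2\le q-3 .$$

Let $\mathbb K=\mathbb F(L,e^{x_1},\dots,e^{x_{q-1}})$, which contains every $x_j$. Then $\operatorname{trdeg}_{\mathbb C}\mathbb K\le q-1$, and the bound improves to $q-2$ if $L\in\mathbb F$.

*Step 3: contradiction.* If the $x_j$ are independent over $\mathbb C$ modulo constants, Ax's theorem gives $\operatorname{trdeg}_{\mathbb C}\mathbb K\ge q$, which is impossible.

Otherwise $L\sum a_j(\lambda_j-\lambda_q)$ is constant for some nonzero constant vector $(a_j)$. The sum is nonzero by Step 1, so $L\in\mathbb F$. The $x_j$ span a space of dimension $q-1$, so $q-2$ of them are still independent modulo constants. Ax's theorem gives $\operatorname{trdeg}_{\mathbb C}\mathbb K\ge q-1$, which is again impossible. ∎

### 4.2 Dispersion relation of the multi-lane model

The matrix $A$ is sparse and depends on only $3N-1$ parameters. Condition (G) must therefore be proved within the traffic family.

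**Lemma 6.** *The admissible parameters form a nonempty open set. There is a real analytic function $\Delta\not\equiv0$ on $(0,\infty)^{3N-1}$ such that (G) holds at every admissible $\vartheta$ with $\Delta(\vartheta)\neq0$.*

**Proof.** Openness is clear. We first find one admissible parameter that satisfies (G).

*Step 1: uncoupled lanes.* Choose distinct densities with $v_m/(1+\gamma)<p_i^\star<v_m$, and set every $\phi_i$ equal to one small number $\phi$. All coefficients are analytic at $\phi=0$. There

$$\epsilon_i=v_m-p_i^\star,\qquad \mu_i=(1+\gamma)p_i^\star-v_m,$$

so small $\phi>0$ is admissible. At $\phi=0$, the pencil $A-sI-\lambda\Lambda$ splits into the lane blocks

$$\begin{pmatrix}-(\beta_i+s+\epsilon_i\lambda)&0\\-\beta_i&-(s-\mu_i\lambda)\end{pmatrix}.$$

Their branches and null vectors are as follows.

| Branch | $\lambda$ | Left null vector | Right null vector |
|---|---|---|---|
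| $w_i$ | $-(s+\beta_i)/\epsilon_i$ | $(1,0)$ | $(s-\mu_i\lambda,\ s+\epsilon_i\lambda)^T$ |
| $v_i$ | $s/\mu_i$ | $(-\beta_i,\ \beta_i+s+\epsilon_i\lambda)$ | $(0,1)^T$ |

Two $v$ branches cross only at $s=0$. The pairs $(w_i,v_j)$ and $(w_i,w_j)$ cross, respectively, at

$$s=-\frac{\beta_i\mu_j}{\epsilon_i+\mu_j},\qquad s=\frac{\beta_j\epsilon_i-\beta_i\epsilon_j}{\epsilon_j-\epsilon_i}.$$

These are distinct nonzero linear forms in $\beta$. Fix $\beta$ so that their values are distinct and nonzero.

*Step 2: lane changing opens the crossings.* Let $j\sim i$, and consider a crossing $s_0$ of type $(w_i,w_j)$ or $(v_i,w_j)$. Near $(s,\phi)=(s_0,0)$, spectral projection reduces $M$ to a holomorphic $2\times2$ matrix that is diagonal at $\phi=0$. Its off-diagonal entries are

$$\phi\big(k_1+O(|\phi|+|s-s_0|)\big),\qquad \phi\big(k_2+O(|\phi|+|s-s_0|)\big).$$

By (7), up to nonzero factors, $k_1$ and $k_2$ are obtained by placing $C_{ij}$ and $C_{ji}$ between the corresponding left and right null vectors. Direct multiplication gives

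$$C_{ij}\begin{pmatrix}s-\mu_j\lambda\\ s+\epsilon_j\lambda\end{pmatrix}=(\epsilon_j+\mu_j)\begin{pmatrix}s-\mu_i\lambda\\ s+\epsilon_i\lambda\end{pmatrix}.$$

Up to nonzero factors, the two coefficients are therefore:

- $s-\mu_i\lambda$ and $s-\mu_j\lambda$ at a crossing $(w_i,w_j)$;
- $\lambda(\beta_i+s+\epsilon_i\lambda)$ and $\mu_i-\mu_j$ at a crossing $(v_i,w_j)$.

None of them vanishes, because $s_0\ne0$, no third branch passes through the crossing, and the speeds are distinct.

Put $s=s_0+\phi\sigma$. As $\phi\to0$, the discriminant of the reduced matrix, divided by $\phi^2$, converges locally uniformly to $(a\sigma+a')^2+4k_1k_2$. Here $a\ne0$ is the difference of the slopes of the two branches. The limit has two simple zeros. So for small $\phi>0$ there is a simple branch point near $s_0$ that interchanges these two eigenvalues and fixes the others.

Remove small disjoint discs around all crossings from a large disc. On the remaining connected region, for small $\phi$, the eigenvalues are single valued and inherit the labels $w_i,v_i$. We have shown that the monodromy group contains the transpositions $(w_i\,w_j)$ and $(v_i\,w_j)$ for all $j\sim i$. They are the edges of a connected graph on the $2N$ labels, so they generate the symmetric group. Analytic continuation acts by Galois automorphisms, so (G) holds.

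*Step 3: from one parameter to generic parameters.* With $q=2N$, form the resolvent

$$\mathcal R(s,y,u)=\prod_{\pi\in S_q}\Big(y-\sum_ju_j\lambda_{\pi(j)}(s)\Big).$$

It is a polynomial in $(s,y,u)$, monic in $y$, of total degree exactly $2\,q!$. Its coefficients are polynomials in the entries of $\Lambda^{-1}$ and $\Lambda^{-1}A$. Its irreducible factors over $\mathbb C(s)$ correspond to the Galois orbits of its linear factors. By Gauss's lemma, (G) is therefore equivalent to irreducibility of $\mathcal R$ in $\mathbb C[s,y,u]$.

Among complex polynomials of a fixed degree, the reducible ones form a Zariski closed set [18]. Choose a polynomial in the coefficients that vanishes on this set but not at the example of Step 2. Multiplying it by a power of $\det\Lambda$ gives a polynomial in the entries of $\Lambda$ and $A$. This is the required function $\Delta(\vartheta)$. ∎

The zero set of $\Delta$ is closed, nowhere dense and of measure zero.

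### 4.3 Main stabilization result

**Theorem 7.** *Consider the linearized model (6) with any number $N\ge2$ of lanes. Let $\vartheta$ be admissible and satisfy (G), which is the case whenever $\Delta(\vartheta)\neq0$. Let $b,h\in\mathbb R^N$ be any nonzero vectors. Then, for all $L>0$ outside an at most countable set, there is no hidden mode, and an output feedback law (5) brings every $L^2$ initial state to rest in a common finite time.*

*In particular, a VSL on any one lane and a density detector on any one lane suffice.*

**Proof.** Condition (9) says that $(s,L)$ belongs to the set $\mathcal Z$ of Lemma 5 for

$$\mathcal X=\operatorname{ran}\binom KI,\qquad \mathcal Y=\{(w,0):h^Tw=0\}.$$

Condition (8) says the same for the matrix $M^T$, which has the same characteristic polynomial, with

$$\mathcal X=\{(0,\zeta):b^T\zeta=0\},\qquad \mathcal Y=\ker(K^T\ \ I).$$

In both cases the subspaces intersect trivially, and their dimensions add up to $2N-1$. By Lemma 5, both sets are countable, and so are their projections onto the $L$ axis. For every other length, Theorem 4(a) applies. ∎

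**Remarks.**

(i) For any $\alpha>0$, only finitely many lengths in a bounded interval have a hidden mode with $\operatorname{Re}s\ge-\alpha$. Indeed, $\hat d=1+O(1/s)$ in that half-plane, uniformly for bounded $L$, and the sets $\mathcal Z$ are closed and discrete.

(ii) Apart from Lemma 6, the proofs so far use neither the structure of $A$ and $K$ nor the equal numbers of positive and negative speeds. The finite-time conclusion thus holds for every constant-coefficient heterodirectional system of the form (6) that has at least three equations, has distinct nonzero speeds, and satisfies (G).

## 5. Stabilization of the Nonlinear Model

We apply the same law (5) to the nonlinear model. In this section $z=(\tilde w,\tilde v)$ denotes the exact Riemann variables, with $\tilde w_i=\tilde v_i+p(\rho_i)-p_i^\star$. Equations (1)-(2) become

$$\partial_tz_j+c_j(z)\partial_xz_j=S_j(z),\tag{17}$$

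with smooth coefficients satisfying $c_j(0)=c_j$, $S(0)=0$ and $S'(0)=A$. The inlet condition and the output agree with those in (6) up to smooth terms of order $|z|^2$. We write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the norms of $C^0[0,L]$ and $C^1[0,L]$.

**Theorem 8.** *Consider the nonlinear model (1)-(4). Assume that its linearization has no hidden mode, and use the law (5) with the kernels of Lemma 3 and zero initial memory. There are $C,T,\eta>0$, with $C\eta<1$, such that the following holds. If $\|z_0\|_1\le\eta$ and $z_0$ satisfies the $C^1$ compatibility conditions for (3) with $U=0$, then the closed loop has a unique global $C^1$ solution, and*

$$\|z(\cdot,t)\|_1\le\big(C\|z_0\|_1\big)^{2^{\lfloor t/T\rfloor}},\qquad t\ge0 .$$

**Proof.** Fix an integer $T\ge t_f+2T_*+T_c$, and let $E_k$ be the supremum of $\|z\|_1$ over $[kT,(k+1)T]$.

*Step 1: continuation.* We use the semi-global existence theorem [19, Chapter 2]. On a given time interval, small $C^1$ compatible initial and boundary data for (17) produce a unique $C^1$ solution. Its norm is bounded by a constant times the $C^1$ norms of the data.

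Since $g$ vanishes on $[0,1]$, the input $U=-(\delta+f)^{-1}*g*Y$ up to time $t+1$ is determined by the output up to time $t$. It is of class $C^2$ and vanishes on $[0,1]$. Since $f$ and $g$ have bounded variation and $|U|+|Y|\le C\|z\|_0$, differentiating (5) gives

$$|U'(t)|\le C\sup_{[\max(0,t-T_c),\,t]}\|z\|_0 .\tag{18}$$

By Gronwall's inequality in (5), the $C^1$ norm of $U$ on $[t,t+1]$ obeys a bound of the same form. We can thus solve the closed loop on successive unit intervals. This gives $E_0\le C_1\|z_0\|_1$. Whenever $E_k$ is small, it also gives an extension to the next interval with $E_{k+1}\le C_1E_k$, where $C_1\geq1$.

*Step 2: amplitudes.* On $[t-t_f,t]$, regard the solution as a solution of the linear closed loop with errors $O(\|z\|_1^2)$ in the equations, the inlet condition and the output. By Theorem 4(a), the contribution of the state and memory at time $t-t_f$ vanishes at time $t$. The contribution of the errors is bounded in the supremum norm by integration along characteristics and Gronwall's inequality. Hence

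$$\|z(\cdot,t)\|_0\le C\sup_{[t-t_f,\,t]}\|z\|_1^2,\qquad t\ge t_f .\tag{19}$$

*Step 3: derivatives.* To recover the derivative lost in (19), we use a correction in the spirit of the compensating functions of [20]:

$$Z_j=\partial_tz_j-\sum_{k\neq j}\frac{a_{jk}c_k}{c_k-c_j}\,z_k .$$

Along the $j$th characteristic of (17), small $C^1$ solutions satisfy, in the usual integral sense,

$$\frac d{dt}\partial_tz_j=\sum_ka_{jk}\partial_tz_k+O(\|z\|_1^2),\qquad \frac d{dt}z_k=\Big(1-\frac{c_j}{c_k}\Big)\partial_tz_k+O(\|z\|_0).$$

The off-diagonal terms cancel, leaving

$$\frac d{dt}Z_j=a_{jj}Z_j+O\big(\|z\|_0+\|z\|_1^2\big).$$

For $j>N$, integrate this equation from the outlet, where $\partial_t\tilde v=bU'$ is bounded by (18). For $j\le N$, integrate it from the inlet, where $|\partial_t\tilde w|\le C|\partial_t\tilde v|$. For small $z$, the two crossings together take at most $2T_*$. Recovering $\partial_xz$ from (17), we find

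$$\|z(\cdot,t)\|_1\le C\sup_{[t-2T_*-T_c,\,t]}\big(\|z\|_0+\|z\|_1^2\big),\qquad t\ge2T_*+T_c .\tag{20}$$

*Step 4: iteration.* By (19) and (20), $\|z(\cdot,t)\|_1\le C_2\sup_{[t-T,t]}\|z\|_1^2$ for $t\ge T$. With Step 1,

$$E_{k+1}\le C_2\max(E_k,E_{k+1})^2\le C_3E_k^2$$

for some $C_3\ge1$. If $\eta$ is small, the $E_k$ decrease, so the solution is global. By induction, $C_3E_k\le(C_1C_3\|z_0\|_1)^{2^k}$. ∎

## 6. Minimal Control Time with One VSL

With a VSL on every lane, the linearized model can be brought to rest in time $\max_iL/\epsilon_i+\max_iL/\mu_i$ [8]. We now determine the time needed with one input. Call $z_0$ *smooth* if it is $C^\infty$ and compatible to all orders with (6) for $U=0$. Its uncontrolled solution is then $C^\infty$.

**Lemma 9.** *Assume (G). Then $\Phi_{T_*}\not\equiv0$, and the convex hull of the support of $d$ is $[0,T_*]$. Furthermore, a solution of (6) with $U=0$ that vanishes for large $t$ is identically zero.*

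**Proof.** In (11), the delay $T_*$ occurs only for $J_1=\{1,\dots,N\}$. We have $Q_{J_1}(\infty)=\det K\ne0$. The columns of $R$ are nonzero multiples of Galois conjugate eigenvectors. Since $P_{J_0}\not\equiv0$, condition (G) gives $P_{J_1}\not\equiv0$. Hence $\Phi_{T_*}\not\equiv0$.

It follows that $|\hat d(s)|\ge|s|^{-C}e^{T_*|s|}$ for real $s\to-\infty$. So the support of $d$ reaches $T_*$. It contains $0$ by Lemma 1.

Now let $z$ be an uncontrolled solution that is eventually zero. Its transform is entire and satisfies $\partial_x\hat z=M\hat z+\Lambda^{-1}z_0$. For real $s\to-\infty$, write $R^{-1}\hat z=(u^+,u^-)$, with $N$ components in each part. Integrating $u^+$ from $x=L$ and $u^-$ from $x=0$ gives, for some $\eta>0$,

$$|u^+(x)|\le e^{-\eta|s|(L-x)}|u^+(L)|+C,\qquad |u^-(x)|\le e^{-\eta|s|x}|u^-(0)|+C .$$

The inlet condition gives $|u^-(0)|\le C|u^+(0)|$, because $K$ is invertible. The outlet condition gives $|u^+(L)|\le|s|^C|u^-(L)|$, because $P_{J_1}\not\equiv0$. These four inequalities bound $\hat z(x,s)$ polynomially on the negative real axis.

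The function $\hat z(x,\cdot)$ has exponential type and is bounded for $\operatorname{Re}s\ge0$. By the Phragmén-Lindelöf principle in the two left quadrants, it is a polynomial. It tends to zero as $s\to+\infty$, so it vanishes. ∎

In particular, under (G), constant speed limits bring no nonzero state of (6) to rest in finite time.

**Theorem 10.** *Consider the linearized model (6). Assume (G) and the absence of hidden modes.*

*(a) If $T>T_*$, every smooth initial state is steered to zero at time $T$ by a $C^\infty$ input.*

*(b) If $T<T_*$, some smooth initial state cannot be steered to zero at time $T$ by any $L^2$ input.*

**Proof.** (a) Choose a smooth function $\chi$ that is zero near $(-\infty,0]$ and one near $[T-T_*,\infty)$. Take $\psi=g*((1-\chi)Y_0)$ in the proof of Theorem 4(a). By (14), the resulting input is

$$U_1=-d*g*(\chi Y_0).$$

It is $C^\infty$, and both $U_1$ and the state vanish for large $t$. We now shorten its support.

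For $\operatorname{Re}s$ sufficiently negative, a function meromorphic at infinity is the transform of a distribution supported in $(-\infty,0]$. Here $s^{-k-1}$ corresponds to $-\mathbf 1_{t<0}\,t^k/k!$, and products correspond to convolutions. By Lemma 9, we can factor the term $\Phi_{T_*}(1/s)e^{-T_*s}$ out of (10). This writes

$$d=d_1*(\delta-d_2),$$

where $d_1$ is invertible among distributions with support bounded above, and $d_2$ is supported in $(-\infty,-\eta]$ for some $\eta>0$. The Neumann series of $d_2$ is locally finite. So $d$ has a convolution inverse $d^-$ whose support is bounded above.

Put $F=d^-*U_1$, a smooth function that vanishes for large $t$, and define

$$U=U_1-d*(\chi F)=d*\big((1-\chi)F\big).$$

The first expression is supported in $[0,\infty)$ and the second in $(-\infty,T]$.

The response from rest to the input $d*(\chi F)$ has transform

$$\omega\,e^{xM}\binom KI\operatorname{adj}(V)\,b\;\widehat{\chi F}.$$

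This lies in $\mathcal E$, uniformly in $x$. So the solution driven by $U$ also vanishes for large $t$. It is uncontrolled after time $T$, and Lemma 9 gives $z(\cdot,T)=0$. The real part of $U$ is the required input.

(b) Take $0<t_0<T_*-T$. Drive the system from rest by a nonzero input in $C_c^\infty(0,t_0)$. The state at time $t_0$ is smooth. Suppose it can be steered to zero in time $T$.

Concatenation gives a nonzero input $U$, supported in $[0,t_0+T]$, whose output has compact support. We have $\hat d\hat Y=\hat n\hat U$, and $\hat d,\hat n$ have no common zero. So every zero of $\hat d$ is a zero of $\hat U$, with at least the same multiplicity.

Titchmarsh's theorem [21] states that if the support of a nonzero integrable function has a convex hull of length $\ell$, its transform has $\ell r/\pi+o(r)$ zeros in $|s|\le r$. The same count holds for $d$, as one sees by convolving it with $\mathbf 1_{[0,1]}$. Lemma 9 now gives $T_*\le t_0+T$, a contradiction. ∎

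**Remark.** Exceptional lengths cannot be dropped from Theorem 7 as stated. Under (G), the zero count above shows that $\hat d$ has zeros for every $L$. Let $\zeta$ be a left null vector of $V$ at one of them. If $N\ge3$, some real $b\neq0$ satisfies $\zeta^Tb=0$, and $L$ is exceptional for this $b$.

## 7. Conclusion

For generic congested steady states and all but countably many segment lengths, one VSL and one detector bring linearized ARZ traffic on any number of lanes to rest in finite time. The same controller stabilizes the nonlinear model locally, with doubly exponential decay. The cost of using one input appears in the control time, which for smooth states of the linearized model is the sum of all transit times.

The construction gives no explicit bound on the feedback settling time or on the size of the kernels, which may be large when lane changing is weak. The minimal time for general $L^2$ states is not determined here. Neither is the case where the unactuated lanes have a prescribed outflow instead of a prescribed outlet speed.
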